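\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Convex position minimizes the number of\\ crossing-free partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

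\begin{abstract}
A basic question about geometric clustering is in how many ways $n$ points in the plane can be divided into $k$ blocks with pairwise disjoint convex hulls.
For points in convex position, the number of these \emph{crossing-free} partitions is the Narayana number $N(n,k)$.
Razen and Welzl conjectured that no set in general position has fewer, and proved this for $k\leq 3$ and $k\geq n-3$.
In this paper, we prove the conjecture for all $n$ and $k$.
In particular, the minimum total number of crossing-free partitions is the $n$th Catalan number.
Our starting point is that crossing-free partitions are the block structures of \emph{weakly convex} sets, and that every partition has a crossing-free hull, obtained by joining blocks.
We show that the partitions counted by $N(n,k)$ can be transferred injectively to any point set in general position by taking their hulls and splitting the resulting blocks again.
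The splitting is controlled by a linear representation of partitions in an exterior algebra.
It yields the lower bound even for partitions obtained by recursive line cuts.
We then determine the extremal sets: for each $k$ with $3\leq k\leq n-2$, the minimum is attained if and only if no triangle spanned by the points has two of them in its interior.

\medskip\noindent
\textbf{Keywords:} crossing-free partitions $\cdot$ weak convexity $\cdot$ closure systems $\cdot$ Narayana numbers $\cdot$ geometric clustering
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many clustering problems in the plane have an optimal solution that is \emph{crossing-free}, i.e., whose clusters have pairwise disjoint convex hulls.
Examples include minimizing the sum of the diameters or of the perimeters of the clusters \citep{Capoyleas1991,Abrahamsen2018}.
The number $c_k(P)$ of crossing-free partitions of a point set $P$ into $k$ blocks is thus the size of a natural hypothesis space.
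If $P$ consists of $n$ points in \emph{convex} position, then $c_k(P)$ is the Narayana number
\[
N(n,k)=\frac1n\binom nk\binom n{k-1}\enspace,
\]
and the sum over all $k$ is the Catalan number $C_n=\Theta(4^n/n^{3/2})$ \citep{Kreweras1972}.
In general, $c_k(P)$ depends on the position of the points.

\citet{Razen2013} conjectured that convex position \emph{minimizes} $c_k(P)$ among all sets of $n$ points in general position.
They confirmed this for the \emph{special} cases $k\in\{1,2,3,n-3,n-2,n-1,n\}$.
To the best of our knowledge, the other cases have remained open, as has the weaker claim that there are always at least $C_n$ crossing-free partitions in total.
The analogous statements for perfect matchings and spanning trees have long been known \citep{Garcia2000}.
Partitions are harder because two effects compete.
Moving a point into the interior removes crossings between segments, but it also rules out blocks that would now enclose the point.

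In this work, we prove the conjecture.
We approach it through the \emph{weakly convex} sets of \citet{Stadtlaender2021}.
Such a set decomposes uniquely into separated blocks, which are convex in the plane, and weakly convex hulls are computed by joining blocks until they are separated.
Crossing-free partitions are precisely the traces of these decompositions on $P$, and the joining procedure assigns a crossing-free \emph{hull} to every partition of $P$.
This suggests drawing each of the $N(n,k)$ partitions of the convex case on $P$ and taking its hull.
That map loses blocks and is not injective.
However, the blocks of a hull can be refined \emph{independently} of each other, and we show that this freedom suffices to repair both defects (Theorem~\ref{thm:main}).

To find the refinements, we represent each partition by a product with one factor per block.
The products with $k$ factors span a vector space of dimension $N(n,k)$ that does not depend on the position of the points.
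We prove that, for \emph{every} set in general position, this space is already spanned by the partitions obtained by recursive line cuts.
Hence, the lower bound holds even for this smaller class.

We also show that, for this class, the excess over $N(n,k)$ cannot decrease when a point is added (Theorem~\ref{thm:monotone}).
It follows that a single triangle with two interior points makes the bound strict for all $3\leq k\leq n-2$.
Combined with a result of \citet{Cohen2024}, this determines all extremal sets (Theorem~\ref{thm:extremal}).

\medskip\noindent
\textbf{Outline} \ Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:preliminaries} states the problem formally.
Section~\ref{sec:weak} relates crossing-free partitions to weak convexity.
The lower bound is proved in Section~\ref{sec:bound}, and the extremal sets are treated in Section~\ref{sec:extremal}.
Section~\ref{sec:conclusion} lists some open questions.

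\section{Related Work}
\label{sec:related}

Most results on the number of crossing-free partitions concern its \emph{maximum}.
For fixed $k\geq3$, the maximum of $c_k(P)$ is $\Theta(n^{6k-12})$ \citep{Alon1999}, and the total number is always $O(12.24^n)$ \citep{Sharir2006}.
Regarding the \emph{minimum}, the closest work to ours is that of \citet{Razen2013} described above.
\citet{Cohen2024} study the lattice of crossing-free partitions and exhibit a large family of non-convex sets with $c_k(P)=N(n,k)$ for all $k$.
Thus, convex position is far from being the only minimizer.

Convex position is known to minimize the number of crossing-free perfect matchings and spanning trees \citep{Garcia2000} and of several other kinds of plane graphs, though not of triangulations \citep[see][]{Aichholzer2007}.
Applying the result on matchings to all subsets of even size gives $\Omega(3^n/n^{3/2})$ crossing-free partitions, all with blocks of size at most two.
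The argument of \citet{Garcia2000} splits a matching along the line through an extreme point and its partner.
We use this idea in Lemma~\ref{lm:split}.

\citet{Stadtlaender2021} introduce weak convexity in metric spaces, extending the $k$-convex Boolean functions of \citet{Ekin2000}, in order to find consistent hypotheses efficiently.
They do not consider counting.
We take from their work the decomposition into convex blocks and the procedure of joining blocks.
For intersecting convex hulls, this procedure also occurs in computational geometry \citep{Barba2013,Abrahamsen2018}.

The algebraic tools that we add have their own history.
Linear relations that reduce arbitrary partitions of points on a \emph{circle} to noncrossing ones appear in the study of random forests by \citet{Kenyon2011}.
Related representations of partitions by anticommuting variables are used by \citet{Caracciolo2007} and \citet{Kim2023}.
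Uncrossing chords by a three-term relation is classical \citep{Rumer1932}, and alternating sums over the four perturbations of a line through two points are familiar from combinatorial integral geometry \citep{Ambartzumian1982}.
Our contribution is a spanning theorem for \emph{arbitrary} sets in general position and any number of blocks, together with its consequences.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[n]$ for $\{1,\dots,n\}$, and $Q+p$ and $Q-p$ for $Q\cup\{p\}$ and $Q\setminus\{p\}$.
Throughout, $P\subseteq\R^2$ is a set of $n\geq1$ points in \emph{general position}, i.e., no three of them are collinear.

A \emph{partition} $\pi$ of $P$ is a family of pairwise disjoint non-empty sets, called \emph{blocks}, with union $P$.
Its number of blocks is $|\pi|$.
It \emph{refines} a partition $\sigma$ if each block of $\pi$ is contained in a block of $\sigma$.
It is \emph{crossing-free} if the convex hulls $\conv(B)$ of its blocks are pairwise disjoint.

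A \emph{cut} of $P$ is a partition $\{L,R\}$ of $P$ into two blocks that are strictly separated by a line.
\emph{Guillotine} partitions are defined recursively.
The partition $\{P\}$ is guillotine, and so is the union of a guillotine partition of $L$ and one of $R$, for any cut $\{L,R\}$ of $P$.
We denote the number of guillotine partitions of $P$ with $k$ blocks by $g_k(P)$.
Guillotine partitions are crossing-free, so $g_k(P)\leq c_k(P)$.

A partition of $[n]$ is \emph{noncrossing} if there are no $h<i<j<l$ with $h,j$ in one block and $i,l$ in another.
This notion refers only to the numbering.
It agrees with being crossing-free if the points are in convex position and numbered along their convex hull.
We consider the following problem.

\begin{problem}[\citealp{Razen2013}]
\label{problem:RW}
Is $c_k(P)\geq N(n,k)$ for every set $P$ of $n$ points in general position and every $k\in[n]$?
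\end{problem}

We need two known results.
The second one is used only for one implication of Theorem~\ref{thm:extremal}.

\begin{theorem}
\label{thm:known}
Let $k\in[n]$.
\begin{enumerate}[label=(\roman*)]
\item \label{known:kreweras} There are exactly $N(n,k)$ noncrossing partitions of $[n]$ with $k$ blocks \citep{Kreweras1972}.
\item \label{known:cohen} If every triangle spanned by $P$ has at most one point of $P$ in its interior, then $c_k(P)=N(n,k)$ \citep{Cohen2024}.
\end{enumerate}
\end{theorem}

\section{Weak Convexity and Crossing-Free Partitions}
\label{sec:weak}

In this section, we identify crossing-free partitions with the block structures of weakly convex sets and derive a hull operator for partitions.
We need weak convexity only for the Euclidean plane.

\begin{definition}[\citealp{Stadtlaender2021}]
Let $\theta>0$.
A closed set $C\subseteq\R^2$ is \emph{$\theta$-convex} if it contains the segment between any two of its points at distance at most $\theta$.
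Two points of $C$ lie in the same \emph{$\theta$-block} if they are linked by a finite sequence of points of $C$ with consecutive distances at most $\theta$.
\end{definition}

By the decomposition theorem of \citet{Stadtlaender2021}, the $\theta$-blocks of a $\theta$-convex set are themselves $\theta$-convex.
They are therefore closed, connected, and locally convex.
As those authors observe, such a set is convex by the theorem of \citet{Tietze1928} and \citet{Nakajima1928}.

\begin{proposition}
\label{pr:trace}
A partition $\pi$ of $P$ is crossing-free if and only if there are $\theta>0$ and a $\theta$-convex set $C\supseteq P$ such that $\pi$ consists of the non-empty intersections of $P$ with the $\theta$-blocks of $C$.
\end{proposition}
\begin{proof}
The ``if'' direction holds because the $\theta$-blocks are disjoint and convex.
For the converse, choose $\theta>0$ smaller than all distances between the convex hulls of distinct blocks of $\pi$, and let $C$ be the union of these hulls.
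Two points of $C$ at distance at most $\theta$ lie in the same hull.
Hence, $C$ is $\theta$-convex and the hulls are its $\theta$-blocks.
\end{proof}

\subsection{The Hull of a Partition}

Algorithm~\ref{alg:hull} is the joining loop of \citet{Stadtlaender2021} for a sufficiently small threshold, started from a given partition instead of from singletons.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Input a partition $\pi$ of $P$
\Output the hull $\rho(\pi)$
\While{there are distinct $A,B\in\pi$ with $\conv(A)\cap\conv(B)\neq\emptyset$}
\State $\pi\gets(\pi\setminus\{A,B\})\cup\{A\cup B\}$
\EndWhile
\State \Return $\pi$
\end{algorithmic}
\caption{\sc Hull of a Partition}
\label{alg:hull}
\end{algorithm}

\begin{proposition}
\label{pr:hull}
The output $\rho(\pi)$ of Algorithm~\ref{alg:hull} is the unique finest crossing-free partition that is refined by $\pi$.
\end{proposition}
\begin{proof}
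Each iteration reduces the number of blocks, so the algorithm terminates.
Its output is crossing-free and refined by $\pi$.
Let $\sigma$ be any crossing-free partition refined by $\pi$.
If the current partition refines $\sigma$, then two of its blocks with intersecting convex hulls lie in the same block of $\sigma$.
By induction over the iterations, the output refines $\sigma$.
\end{proof}

The property of the decomposition that we rely on is that its blocks do not interact.

\begin{proposition}
\label{pr:independent-blocks}
Let $\{Q_1,\dots,Q_m\}$ be a crossing-free partition of $P$, and let $\sigma_i$ be a crossing-free partition of $Q_i$ for each $i\in[m]$.
Then $\sigma_1\cup\dots\cup\sigma_m$ is a crossing-free partition of $P$.
\end{proposition}
\begin{proof}
The convex hulls of the blocks of $\sigma_i$ are pairwise disjoint and lie in $\conv(Q_i)$, and the sets $\conv(Q_i)$ are pairwise disjoint.
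\end{proof}

\section{The General Lower Bound}
\label{sec:bound}

In this section, we solve Problem~\ref{problem:RW}.
To exploit Proposition~\ref{pr:independent-blocks}, we use a representation of partitions that is multiplicative over blocks.

Consider the real exterior algebra with two generators $a_p,b_p$ for each $p\in P$.
The generators anticommute, every linear combination of them has square zero, and elements of even degree commute with all elements.
For $B\subseteq P$ and distinct $p,q\in P$, let
\[
a_B=\sum_{r\in B}a_r,\qquad b_B=\sum_{r\in B}b_r,\qquad z_B=a_Bb_B,\qquad y_{pq}=a_pb_q+a_qb_p\enspace.
\]
Thus $z_\emptyset=0$.
We abbreviate $z_{\{p\}}$ by $z_p$.
A partition $\pi$ of a subset of $P$ is represented by
\[
z_\pi=\prod_{B\in\pi}z_B\enspace,
\]
which is homogeneous of degree $2|\pi|$.
The following identities are verified in the Appendix.

\begin{lemma}
\label{lm:identities}
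In each statement below, $p,q,r,s$ denote distinct points of $P$.
\begin{enumerate}[label=(\roman*)]
\item \label{id:expand} $z_B=\sum_{p\in B}z_p+\sum_{\{p,q\}\subseteq B}y_{pq}$ for all $B\subseteq P$.
\item \label{id:difference} $y_{pq}=\sum_{S\subseteq\{p,q\}}(-1)^{|S|}z_{L\cup S}$ for all $L\subseteq P\setminus\{p,q\}$.
\item \label{id:last} $z_{B_1}\cdots z_{B_k}=z_Q\,z_{B_1}\cdots z_{B_{k-1}}$ for all pairwise disjoint, possibly empty sets $B_1,\dots,B_k$ with union $Q\subseteq P$.
\item \label{id:sum} $z_P\bigl(2z_p+\sum_{q\in P-p}y_{pq}\bigr)=0$.
\item \label{id:overlap} $z_p^2=z_py_{pq}=0$, \ $y_{pq}^2=-2z_pz_q$, \ and \ $y_{pq}y_{pr}=-z_py_{qr}$.
\item \label{id:uncross} $y_{pq}y_{rs}+y_{pr}y_{qs}+y_{ps}y_{qr}=0$.
\end{enumerate}
\end{lemma}

A \emph{term} over $Q\subseteq P$ is a product
\begin{equation}
\label{eq:term}
\mu=\prod_{p\in D}z_p\prod_{\{p,q\}\in M}y_{pq}\enspace,
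\end{equation}
where $D\subseteq Q$ and $M$ is a set of pairwise disjoint pairs from $Q\setminus D$.
Its \emph{support} consists of $D$ and the points covered by $M$.
The empty product $1$ is a term.
Let $\cT(Q)$ be the linear span of the terms over $Q$.

If two factors in a product of $z_p$'s and $y_{pq}$'s share a point, then by Lemma~\ref{lm:identities}\ref{id:overlap} the product is zero or a multiple of a product with fewer $y$-factors.
Hence, $\cT(Q)$ is closed under multiplication.
By Lemma~\ref{lm:identities}\ref{id:expand}, it contains $z_B$ for all $B\subseteq Q$.
Define
\[
\cA(Q)=z_Q\cdot\cT(Q)\enspace,
\]
and let $\cA_k(Q)$ be its homogeneous part of degree $2k$.
Lemma~\ref{lm:identities}\ref{id:last} gives
\begin{equation}
\label{eq:membership}
z_\pi\in\cA_{|\pi|}(Q)\qquad\text{for \emph{every} partition $\pi$ of a non-empty set $Q\subseteq P$.}
\end{equation}
None of these definitions involves the position of the points.
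Neither does the next lemma, which bounds the dimension of $\cA_k(P)$ from below.

\begin{lemma}
\label{lm:independence}
Identify $P$ with $[n]$ in any way.
Then the elements $z_\pi$, where $\pi$ ranges over the noncrossing partitions of $[n]$ with $k$ blocks, are linearly independent.
\end{lemma}
\begin{proof}
Let $I_\pi$ and $J_\pi$ be the sets of minima and maxima of the blocks of $\pi$.
These two sets determine a noncrossing partition $\pi$.
Indeed, scan $[n]$ in increasing order.
An element $x\in I_\pi$ starts a new block.
An element $x\notin I_\pi$ belongs to the most recently started block that is not yet finished.
Otherwise, its block $B$ and that block $B'$ would satisfy $\min B<\min B'<x<\max B'$.
In both cases, $x$ finishes its block if and only if $x\in J_\pi$.

Up to sign, $z_\pi$ equals $\prod_{B\in\pi}a_B\prod_{B\in\pi}b_B$.
Therefore, the monomial $\prod_{i\in I}a_i\prod_{j\in J}b_j$ has a non-zero coefficient in $z_\pi$ if and only if each of $I$ and $J$ contains exactly one element of every block.
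In that case,
\[
\sum_{j\in J}j-\sum_{i\in I}i\;\leq\;\sum_{B\in\pi}(\max B-\min B)\;=:\;\ell(\pi)\enspace,
\]
with equality only for $(I,J)=(I_\pi,J_\pi)$.

Given a non-trivial linear combination of the $z_\pi$, choose $\sigma$ with maximum $\ell(\sigma)$ among the partitions with non-zero coefficient.
The monomial of $(I_\sigma,J_\sigma)$ occurs in $z_\sigma$ and in no other element of the combination.
Hence, the combination is not zero.
\end{proof}

We now turn to the geometry.
For distinct $p,q\in P$, let $L$ and $R$ be the sets of points of $P$ on the two open sides of the line through $p$ and $q$.
By general position, $P=L\cup R\cup\{p,q\}$.
A term is \emph{split} if, for some such $p$ and $q$, it has the form $y_{pq}\mu_L\mu_R$ with a term $\mu_L$ over $L$ and a term $\mu_R$ over $R$.

\begin{lemma}
\label{lm:split}
For every term $\mu\neq1$ over $P$, the element $z_P\mu$ is a linear combination of elements $z_P\nu$, where each $\nu$ is a split term whose support contains that of $\mu$.
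\end{lemma}
\begin{proof}
Let $D$ and $M$ be as in (\ref{eq:term}).
If $M=\emptyset$, choose $p\in D$.
Multiplying Lemma~\ref{lm:identities}\ref{id:sum} by $\prod_{r\in D-p}z_r$ and using Lemma~\ref{lm:identities}\ref{id:overlap}, we obtain
\[
z_P\mu=-\frac12\sum_{q\in P\setminus D}z_P\,y_{pq}\prod_{r\in D-p}z_r\enspace.
\]
Each term on the right has a $y$-factor, and its support contains $D$.
We may thus assume that $M\neq\emptyset$.

Let $U$ be the set of points covered by $M$, and let $u_0$ be a vertex of $\conv(U)$.
The other points of $U$ lie in a wedge with apex $u_0$ and angle less than $180^\circ$.
Call them $u_1,\dots,u_m$ in angular order.
For each $i\in[m]$, the line through $u_0$ and $u_i$ has $u_1,\dots,u_{i-1}$ on one side and $u_{i+1},\dots,u_m$ on the other.

Place the labels $u_0,\dots,u_m$ in this order on an auxiliary circle and draw $M$ by chords.
If two chords cross, Lemma~\ref{lm:identities}\ref{id:uncross} replaces them by the two other pairings of their endpoints.
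In a convex quadrilateral, two opposite sides are shorter in total than the diagonals, so both new matchings have smaller total chord length.
Since $U$ has finitely many perfect matchings, repeating this step terminates.
It expresses $\mu$ by terms with the same $D$ and $U$ whose chords do not cross.

In such a term, let $u_i$ be the partner of $u_0$.
Every other pair lies within $\{u_1,\dots,u_{i-1}\}$ or within $\{u_{i+1},\dots,u_m\}$, and hence on one side of the line through $u_0$ and $u_i$.
Each point of $D$ also lies on one side of this line.
Thus, the term is split.
\end{proof}

A split term decomposes further into products over the two blocks of a cut.

\begin{lemma}
\label{lm:cuts}
Let $y_{pq}\mu_L\mu_R$ be a split term.
For $S\subseteq\{p,q\}$, let $L_S=L\cup S$ and $R_S=P\setminus L_S$.
Then
\begin{equation}
\label{eq:four}
z_P\,y_{pq}\,\mu_L\mu_R=\sum_{S\subseteq\{p,q\}}(-1)^{|S|}\,(z_{L_S}\mu_L)\,(z_{R_S}\mu_R)\enspace.
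\end{equation}
For each $S$, the summand is zero or $\{L_S,R_S\}$ is a cut of $P$.
\end{lemma}
\begin{proof}
Lemma~\ref{lm:identities}\ref{id:last} gives $z_Pz_{L_S}=z_{L_S}z_{R_S}$, so (\ref{eq:four}) follows from Lemma~\ref{lm:identities}\ref{id:difference}.
If $L_S$ or $R_S$ is empty, the summand is zero.
Otherwise, let $f$ be an affine function that vanishes at $p$ and $q$, is positive on $L$, and is negative on $R$.
Let $h$ be an affine function with value $1$ on $S$ and $-1$ on $\{p,q\}\setminus S$.
For small $\varepsilon>0$, the function $f+\varepsilon h$ is positive on $L_S$ and negative on $R_S$.
\end{proof}

\begin{theorem}
\label{thm:span}
For every $k\geq1$, the space $\cA_k(P)$ is spanned by the elements $z_\sigma$, where $\sigma$ ranges over the guillotine partitions of $P$ with $k$ blocks.
Its dimension is $N(n,k)$, which is zero for $k>n$.
\end{theorem}
\begin{proof}
By (\ref{eq:membership}) and homogeneity, the first claim follows once we show that, for every term $\mu$ over $P$, the element $z_P\mu$ is a linear combination of elements $z_\sigma$ with $\sigma$ guillotine.
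We use induction on $n$.
If $\mu=1$, take $\sigma=\{P\}$.
For $n=1$, the only other term is $\mu=z_P$, and $z_P^2=0$.

Let $n>1$ and $\mu\neq1$.
By Lemmas~\ref{lm:split} and~\ref{lm:cuts}, $z_P\mu$ is a linear combination of products $w'w''$, where $w'\in\cA(L')$ and $w''\in\cA(R')$ for some cut $\{L',R'\}$ of $P$.
Both blocks of the cut have fewer than $n$ points.
By the induction hypothesis, $w'w''$ is a linear combination of products $z_{\sigma'}z_{\sigma''}=z_{\sigma'\cup\sigma''}$ with guillotine partitions $\sigma'$ of $L'$ and $\sigma''$ of $R'$.
Each $\sigma'\cup\sigma''$ is a guillotine partition of $P$, which proves the first claim.

Lemma~\ref{lm:independence} and Theorem~\ref{thm:known}\ref{known:kreweras} give $\dim\cA_k(P)\geq N(n,k)$.
The dimension depends only on $n$ and $k$.
Applying the first claim to $n$ points in convex position therefore gives the reverse inequality.
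\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $P$ be a set of $n$ points in general position and $k\in[n]$.
\begin{enumerate}[label=(\roman*)]
\item \label{main:count} $c_k(P)\geq g_k(P)\geq N(n,k)$.
In particular, $P$ has at least $C_n$ crossing-free partitions.
\item \label{main:injection} Identify $P$ with $[n]$ in any way.
There is an injection $\varphi$ from the noncrossing partitions of $[n]$ with $k$ blocks to the crossing-free partitions of $P$ with $k$ blocks such that $\varphi(\pi)$ refines the hull $\rho(\pi)$ for all $\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim~\ref{main:count} follows from Theorem~\ref{thm:span}, as the size of a spanning set is at least the dimension.

For \ref{main:injection}, let $\pi$ have $k$ blocks and let $Q_1,\dots,Q_m$ be the blocks of $\rho(\pi)$.
By Proposition~\ref{pr:hull}, $\pi$ is a union of partitions $\pi_i$ of the sets $Q_i$, so $z_\pi=z_{\pi_1}\cdots z_{\pi_m}$.
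By (\ref{eq:membership}) and Theorem~\ref{thm:span}, each $z_{\pi_i}$ is a linear combination of elements $z_{\sigma_i}$, where $\sigma_i$ is a crossing-free partition of $Q_i$ with $|\pi_i|$ blocks.
Multiplying out and using Proposition~\ref{pr:independent-blocks}, we get
\[
z_\pi=\sum_\sigma X_{\pi,\sigma}\,z_\sigma\enspace.
\]
Here $\sigma$ ranges over the crossing-free partitions of $P$ with $k$ blocks, and $X_{\pi,\sigma}\neq0$ only if $\sigma$ refines $\rho(\pi)$.

Let $X$ be the matrix of these coefficients, with one row for each noncrossing $\pi$.
Its rows are linearly independent by Lemma~\ref{lm:independence}.
Hence, it has an invertible square submatrix that uses all rows.
A non-zero summand in the Leibniz expansion of its determinant assigns distinct columns $\varphi(\pi)$ to the rows $\pi$ with $X_{\pi,\varphi(\pi)}\neq0$.
\end{proof}

Theorem~\ref{thm:main} answers Problem~\ref{problem:RW} affirmatively, and convex position shows that the bound is tight for all $n$ and $k$.
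Some assumption on the position is necessary, since $n$ collinear points have only $\binom{n-1}{k-1}$ crossing-free partitions with $k$ blocks.
Note also that $\varphi$ fixes every $\pi$ that is already crossing-free.
In that case, $\varphi(\pi)$ refines $\rho(\pi)=\pi$ and has the same number of blocks.

\subsection{Some Examples}

\subsubsection*{Four Points}

For $P=\{1,2,3,4\}$, parts \ref{id:expand}, \ref{id:last}, and \ref{id:sum} of Lemma~\ref{lm:identities} give
\[
z_{12|34}+z_{13|24}+z_{14|23}=z_{1|234}+z_{2|134}+z_{3|124}+z_{4|123}\enspace,
\]
as both sides equal $z_P(z_1+z_2+z_3+z_4)$.
This is the relation of \citet{Kenyon2011}.
In convex position, it eliminates the crossing partition $13|24$.
If instead the point $4$ lies inside the triangle $123$, the same relation eliminates $4|123$, whose hull is $\{P\}$.
The other five noncrossing partitions with two blocks are fixed by $\varphi$, which forces $\varphi(4|123)=13|24$.
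Thus, the injection preserves the number of blocks but cannot preserve their sizes.

\subsubsection*{Weakly Convex Hypotheses and Decision Trees}

By Proposition~\ref{pr:trace}, weakly convex sets group any $n$ positive examples in general position into $k$ blocks in at least $N(n,k)$ ways, if the threshold may be chosen freely.
Guillotine partitions, in turn, are the partitions of a sample by the leaves of a decision tree with linear tests.
For $k=2$, their number is always $\binom n2=N(n,2)$ \citep{Cover1965}.
Theorem~\ref{thm:main} extends this count to trees with any number of non-empty leaves, in the form of a tight lower bound.

\section{The Extremal Point Sets}
\label{sec:extremal}

In this section, we determine when $c_k(P)=N(n,k)$.
For a non-empty set $Q\subseteq P$, let $\cF(Q)$ be the real vector space whose basis is the set of guillotine partitions of $Q$, and let $\cF(\emptyset)=\{0\}$.
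Extend $\sigma\mapsto z_\sigma$ to a linear map $z\colon\cF(Q)\to\cA(Q)$.
By Theorem~\ref{thm:span}, this map is surjective, and its restriction to the span of the partitions with $k$ blocks has a kernel of dimension
\begin{equation}
\label{eq:excess}
g_k(Q)-N(|Q|,k)\enspace.
\end{equation}
We will show that all linear relations persist when a point is added.
For a cut $\{L,R\}$ of $Q$, $\beta\in\cF(L)$, and $\gamma\in\cF(R)$, define $\beta\gamma\in\cF(Q)$ by extending the union of partitions bilinearly.
Then $z(\beta\gamma)=z(\beta)z(\gamma)$.

Fix $v\in P$.
For a guillotine partition $\sigma$ of a set $Q\ni v$, let $\delta\sigma=0$ if $\{v\}\in\sigma$.
Otherwise, let $\delta\sigma$ be obtained by deleting $v$ from its block.
In the latter case, no side of any of the cuts defining $\sigma$ becomes empty, so $\delta\sigma$ is guillotine and has $|\sigma|$ blocks.
This defines a linear map $\delta\colon\cF(Q)\to\cF(Q-v)$.
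It is surjective: given a guillotine partition of $Q-v$, move its cutting lines slightly so that they avoid $v$, and add $v$ to the block to which these lines lead it.

We also write $\delta$ for the algebra homomorphism that sends $a_v$ and $b_v$ to zero and fixes the other generators.
Since $\delta z_B=z_{B-v}$ and $z_\emptyset=0$, we have $\delta z(\alpha)=z(\delta\alpha)$ for all $\alpha\in\cF(Q)$.

\begin{lemma}
\label{lm:lift}
Let $w\in\cA(P)$ and $\alpha\in\cF(P-v)$ satisfy $\delta w=z(\alpha)$.
Then there is $\alpha^+\in\cF(P)$ with $z(\alpha^+)=w$ and $\delta\alpha^+=\alpha$.
\end{lemma}
\begin{proof}
We use induction on $n$.
For $n=1$, we have $\alpha=0$ and $w$ is a multiple of $z_v$, so the claim holds.
Let $n>1$.
Choose $\alpha_0\in\cF(P)$ with $\delta\alpha_0=\alpha$.
After replacing $w$ by $w-z(\alpha_0)$, it suffices to consider the case that $\alpha=0$ and $\delta w=0$.
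That is, we have to show that $w$ lies in the space
\[
W=\{z(\eta):\eta\in\cF(P),\ \delta\eta=0\}\enspace.
\]

Fix $o\in P-v$.
We first claim that $w=z_Pt$ for some $t\in\cT(P-o)$.
Let $\psi$ be the algebra homomorphism with $a_o\mapsto-a_{P-o}$ and $b_o\mapsto-b_{P-o}$ that fixes the other generators.
It changes each element only by a member of the ideal generated by $a_P$ and $b_P$, which $z_P$ annihilates.
Hence, $z_P\psi(t')=z_Pt'$ for all $t'$.
Moreover,
\[
\psi(z_o)=z_{P-o}\qquad\text{and}\qquad\psi(y_{oq})=-2z_q-\sum_{r\in P\setminus\{o,q\}}y_{qr}\enspace,
\]
so $\psi$ maps $\cT(P)$ into $\cT(P-o)$.
This proves the claim.

We now have $0=\delta w=z_{P-v}\,\delta t$.
As $\delta t$ involves neither $a_o$ nor $b_o$, the monomials of this product that contain both of them sum to $z_o\,\delta t$.
It follows that $\delta t=0$.
The map $\delta$ annihilates the terms whose support contains $v$ and fixes all other terms.
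Thus, $t=t-\delta t$ is a linear combination of terms whose support contains $v$.
By Lemma~\ref{lm:split} and linearity, we may assume that $w=z_Py_{pq}\mu_L\mu_R$ for a split term whose support contains $v$.
Up to symmetry, there are two cases.

Suppose first that $v$ is in the support of $\mu_L$, and consider a non-zero summand of (\ref{eq:four}).
Then $\{L_S,R_S\}$ is a cut and $\delta(z_{L_S}\mu_L)=0$.
By the induction hypothesis, $z_{L_S}\mu_L=z(\beta)$ for some $\beta\in\cF(L_S)$ with $\delta\beta=0$.
By Theorem~\ref{thm:span}, $z_{R_S}\mu_R=z(\gamma)$ for some $\gamma\in\cF(R_S)$.
Since $\delta(\beta\gamma)=0$, the summand lies in $W$.

Suppose now that $v=p$.
Grouping the summands of (\ref{eq:four}) according to the side of $q$, we get $w=\Delta(L+q,R)-\Delta(L,R+q)$, where
\[
\Delta(L',R')=(z_{L'+v}\,\mu_L)(z_{R'}\,\mu_R)-(z_{L'}\,\mu_L)(z_{R'+v}\,\mu_R)\enspace.
\]
We show that $\Delta(L',R')\in W$ for both pairs $(L',R')$.
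If $L'=\emptyset$, then $\Delta(L',R')=z_v\cdot z_{R'}\mu_R$ and $\{\{v\},R'\}$ is a cut.
By Theorem~\ref{thm:span} applied to $R'$, this element is the image of a combination of guillotine partitions having $\{v\}$ as a block, so it lies in $W$.
The case $R'=\emptyset$ is symmetric.

Otherwise, $\{L'+v,R'\}$ and $\{L',R'+v\}$ are both cuts of $P$, as in the proof of Lemma~\ref{lm:cuts}.
Choose $\beta\in\cF(L')$ and $\gamma\in\cF(R')$ with $z(\beta)=z_{L'}\mu_L$ and $z(\gamma)=z_{R'}\mu_R$.
The induction hypothesis for $L'+v$ and for $R'+v$ provides $\beta^+$ and $\gamma^+$ with
\[
z(\beta^+)=z_{L'+v}\,\mu_L,\quad\delta\beta^+=\beta,\qquad z(\gamma^+)=z_{R'+v}\,\mu_R,\quad\delta\gamma^+=\gamma\enspace.
\]
Then $\eta=\beta^+\gamma-\beta\gamma^+\in\cF(P)$ satisfies $z(\eta)=\Delta(L',R')$ and $\delta\eta=\beta\gamma-\beta\gamma=0$.
\end{proof}

\begin{theorem}
\label{thm:monotone}
For all non-empty $Q\subseteq P$ and all $k\geq1$,
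\[
g_k(P)-N(n,k)\;\geq\;g_k(Q)-N(|Q|,k)\enspace.
\]
\end{theorem}
\begin{proof}
It suffices to consider $Q=P-v$.
Lemma~\ref{lm:lift} with $w=0$ shows that $\delta$ maps the kernel of $z$ in $\cF(P)$ onto the kernel of $z$ in $\cF(Q)$.
Both $z$ and $\delta$ respect the grading by the number of blocks, so the claim follows from (\ref{eq:excess}).
\end{proof}

It remains to compute the excess in one simple case.
The count below also reproves the case $k=n-2$ of \citet{Razen2013}.

\begin{lemma}
\label{lm:corank}
Let $Q\subseteq P$ have $m\geq4$ points.
For a triangle $T$ spanned by $Q$, let $i(T)$ be the number of points of $Q$ in its interior.
Then
\[
g_{m-2}(Q)=c_{m-2}(Q)=N(m,m-2)+\sum_T\max\{i(T)-1,0\}\enspace.
\]
\end{lemma}
\begin{proof}
Apart from singletons, a crossing-free partition with $m-2$ blocks consists of one triangle with $i(T)=0$ or of two disjoint segments.
Four points can be paired into disjoint segments in two ways if they are in convex position, and in three ways otherwise.
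There are $\sum_Ti(T)$ quadruples of the second kind.
Hence,
\[
c_{m-2}(Q)=2\binom m4+\sum_T\max\{i(T),1\}\enspace.
\]
For convex position, this gives $N(m,m-2)=2\binom m4+\binom m3$, and the second equality follows.

For the first one, we show that every crossing-free partition with at most two non-singleton blocks is guillotine.
If it has more than one block, choose two blocks that include all non-singleton ones, and separate them strictly by a line that avoids all points.
This cut divides no block, so the claim follows by induction on the number of blocks.
\end{proof}

\begin{theorem}
\label{thm:extremal}
For a set $P$ of $n\geq5$ points in general position, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \label{ex:triangle} Every triangle spanned by $P$ has at most one point of $P$ in its interior.
\item \label{ex:total} $P$ has exactly $C_n$ crossing-free partitions.
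\item \label{ex:some} $c_k(P)=N(n,k)$ for some $k$ with $3\leq k\leq n-2$.
\end{enumerate}
In this case, $c_k(P)=N(n,k)$ for all $k$ and every crossing-free partition of $P$ is guillotine.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:known}\ref{known:cohen} shows that \ref{ex:triangle} implies \ref{ex:total}.
If \ref{ex:total} holds, then all inequalities in Theorem~\ref{thm:main}\ref{main:count} are equalities.
This gives \ref{ex:some} and the last statement.

Finally, suppose that \ref{ex:triangle} fails and let $3\leq k\leq n-2$.
As $5\leq k+2\leq n$, there is a set $Q\subseteq P$ of $k+2$ points that includes the vertices of a triangle and two points in its interior.
By Lemma~\ref{lm:corank}, $g_k(Q)>N(k+2,k)$.
Theorem~\ref{thm:monotone} then yields $c_k(P)\geq g_k(P)>N(n,k)$, so \ref{ex:some} fails.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Theorems~\ref{thm:main} and~\ref{thm:extremal} determine the minimum number of crossing-free partitions of a planar set in general position, as well as the sets attaining it.
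The geometry enters the lower bound in only two places, namely the angular order around an extreme point and the four perturbations of a line through two points.

The hull in Theorem~\ref{thm:main}\ref{main:injection} can be computed in polynomial time by Algorithm~\ref{alg:hull}.
Its refinement $\varphi(\pi)$, however, comes from a determinant that may have exponential size.
Is there an injection with the same properties that can be evaluated in polynomial time?

Proposition~\ref{pr:trace} and the hull operator carry over to $\R^d$, but our dimension count is specific to the plane.
We do not know whether points on the moment curve minimize the number of crossing-free partitions into $k$ blocks for $d\geq3$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:identities}]
Expanding $a_Bb_B$ gives \ref{id:expand}.
Substitute \ref{id:expand} into the sum in \ref{id:difference}.
Every summand that does not involve both $p$ and $q$ cancels, and only $y_{pq}$ remains.

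For every $B$ we have $z_Ba_B=z_Bb_B=0$.
Thus, after multiplication by $z_{B_1}\cdots z_{B_{k-1}}$, the only surviving summand of $z_Q=\sum_{i,j}a_{B_i}b_{B_j}$ is $a_{B_k}b_{B_k}$.
This proves \ref{id:last}.
The expression in parentheses in \ref{id:sum} equals $a_pb_P+a_Pb_p$, which $z_P$ annihilates.

For the remaining identities, recall that a product of generators vanishes if a generator is repeated, and changes sign if two generators are exchanged.
This gives $z_p^2=z_py_{pq}=0$, as well as
\begin{align*}
y_{pq}^2&=2\,a_pb_qa_qb_p=-2\,z_pz_q\enspace,\\
y_{pq}y_{pr}&=a_pb_qa_rb_p+a_qb_pa_pb_r=-z_p\,a_rb_q-z_p\,a_qb_r=-z_py_{qr}\enspace,
\end{align*}
proving \ref{id:overlap}.
In \ref{id:uncross}, each monomial has $a$-generators at two of the four points and $b$-generators at the other two.
By symmetry, it suffices to consider those containing $a_p$ and $a_q$.
They are $a_pb_ra_qb_s$ and $a_pb_sa_qb_r$, and their sum is zero.
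\end{proof}

\end{document}
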